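# Exploratory LQG Mean Field Games with Recall: Collusion through the Average Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the exploration noise in entropy-regularized LQG mean field games (MFGs) makes the agents anonymous. There are $N$ agents in $K$ sub-populations. They sample an action every $\Delta$ units of time, observe only the average action, and remember their own draws. A signal-to-noise count suggests that collusion is impossible once $N\gg1/\Delta$. For linear state costs, and threats no harsher than a return to the MFG equilibrium, we show that the critical population is exponentially larger: $\ln N\sim\Gamma/(e\Delta)$, where $\Gamma$ is the gain from cooperation in units of the exploration weight. Below this size, explicit Gaussian policies form collusive $\epsilon$-Nash equilibria. Above it, all $\epsilon$-Nash equilibria, in arbitrary history-dependent strategies, converge to the Gaussian MFG equilibrium.

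**Keywords:** LQG mean field games; entropy regularization; collusion; private strategies.

## 1 Introduction

MFG theory [1,2] rests on anonymity. In a large population nobody can react to what one agent does, so each agent best-responds to the aggregate. When deviations can be detected, threats sustain other outcomes, and the MFG equilibrium is only one prediction among many.

Entropy regularization appears to supply this anonymity by itself. Building on [3], Firoozi and Jaimungal [4] let each agent of a $K$-population LQG MFG choose a distribution over actions. They show that the equilibrium distributions are Gaussian and form an $\epsilon$-Nash equilibrium of the finite game; see also [5,6]. Such a distribution is executed by drawing an action every $\Delta$ units of time [7]. If only the average action is observed, one agent's deviation is buried in the draws of the others, and should be invisible once $N\gg1/\Delta$.

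In this paper we ask whether that conclusion is correct. It is not, because exploration noise is chosen and remembered by the agent who produces it. An agent can cancel its earlier draws with its later ones, at a price in entropy. If all agents do so, one linear statistic of the public record becomes almost noiseless and exposes a single deviator. We show that this is sustainable when
$$\Delta\ln N<\Gamma/e,$$
and that no scheme of any kind is sustainable when the inequality is reversed. Both statements are asymptotic, and they concern threats no harsher than a return to the MFG equilibrium.

Two lines of work are closest to ours.

1. Lacker [8] proves that closed-loop equilibria converge to weak MFG equilibria under fixed nondegenerate noise. Cardaliaguet and Rainer [9] obtain other limits in ergodic games.
2. Anti-folk theorems for large repeated games go back to [10,11,12]. The strongest we know is due to Sugaya and Wolitzky [13]. Under exogenous player-level noise, cooperation is impossible if the per-capita channel capacity of the monitoring is much smaller than the discount rate. In our setting this criterion suggests a critical size near $1/\Delta$ if the signal is the average action. It gives no restriction if each agent's knowledge of its own draws is counted.

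Our results go beyond these in three ways: (i) the noise is endogenous, and no agent observes any other individual; (ii) collusion survives in exponentially large populations; and (iii) the converse covers all private strategies and matches the construction, including the constant.

Several tools are borrowed. Reversion to a static equilibrium is from [14], and the value of private strategies is a theme of [15]. Stabilizing an unstable recursion at information cost $\ln a$ underlies feedback coding [16,17]. The extraction of Bernoulli summands is from [18], and our last step adapts the $1/e$ criterion for delay equations [19].

Section 2 reviews the model. Section 3 constructs the collusive equilibria and Section 4 proves the converse. Section 5 discusses applications and Section 6 concludes.

## 2 Overview: Exploratory LQG MFGs

### 2.1 Finite Populations

The agents form sub-populations $\mathcal I_1,\dots,\mathcal I_K$ of sizes $N_k$. Throughout, $k$ is the type of the agent under discussion. Agent $i$ draws its action $u^i_t\in\mathbb R^m$ from a density $\Phi^i_t$. With $\bar u_t=\frac1N\sum_ju^j_t$, its state and cost are
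$$dx^i_t=(A_kx^i_t+H_k\bar u_t+B_ku^i_t)\,dt+D_k\,dW^i_t,$$
$$J_i=\mathbb E\int_0^\infty e^{-\rho t}\Big(\eta_k^\top x^i_t+\tfrac12\|u^i_t\|^2_{R_k}+\lambda_k\ln\Phi^i_t(u^i_t)\Big)dt .$$
This is the model of [4] with a linear state cost and coupling through the average action.

**Assumption 1.** $\rho>0$, $\lambda_k>0$, $R_k>0$, $A_k-\rho I$ is Hurwitz, the initial states are integrable, and $N_k/N\to\pi_k>0$.

### 2.2 Infinite Populations

Put $\zeta_k=(\rho I-A_k^\top)^{-1}\eta_k$ and $h_k=-H_k^\top\zeta_k$. Solving the state equation and completing the square gives
$$J_i=\text{const}+\mathbb E\int_0^\infty e^{-\rho t}\big(\lambda_k\mathrm{KL}(\Phi^i_t\|\Phi^*_k)-h_k^\top\bar u_t\big)dt,$$
where $\Phi_k^*=\mathcal N(-R_k^{-1}B_k^\top\zeta_k,\lambda_kR_k^{-1})$ and KL is relative entropy. Thus $\Phi^*_k$ is the unique best response to every mean field, and $\Phi^*$ is the unique MFG equilibrium. From now on we measure actions from their equilibrium means, so that $\Phi_k^*=\mathcal N(0,\lambda_kR_k^{-1})$.

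We write $c,C$ for positive constants independent of $N$. We use the Gibbs inequality
$$\mathrm{KL}(\Phi\|\gamma)+\textstyle\int\psi\,\Phi\ge-\ln\int e^{-\psi}\gamma. \tag{1}$$
For $\gamma=\mathcal N(u_0,\lambda_kR_k^{-1})$ it yields
$$\big\|\textstyle\int u\,\Phi-u_0\big\|_{R_k}^2\le2\lambda_k\mathrm{KL}(\Phi\|\gamma),\qquad \int|u-u_0|^2\Phi\le C(1+\mathrm{KL}(\Phi\|\gamma)). \tag{2}$$

### 2.3 The Gain from Cooperation

Suppose that a binding agreement shifts the mean action of type $k$ by $\mu_k$, and let $\bar\mu=\sum_k\pi_k\mu_k$. Define
$$\Gamma=\max_{\mu}\min_k\frac{h_k^\top\bar\mu-\frac12\|\mu_k\|^2_{R_k}}{\rho\lambda_k},$$
and let $\mu^\circ$ be a maximizer. For $K=1$, $\Gamma=h_1^\top R_1^{-1}h_1/(2\rho\lambda_1)$.

**Assumption 2.** $\Gamma>0$; that is, some shift benefits all types.

By the minimax theorem there is a probability vector $\theta$ with the following property. With
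$$h=\sum_k\frac{\theta_kh_k}{\lambda_k},\qquad g(\mu)=\sum_k\frac{\theta_k\|\mu_k\|_{R_k}^2}{2\lambda_k},$$
the function $h^\top\bar\mu-g(\mu)$ has maximum $\rho\Gamma$, attained at $\mu^\circ$. Since $0<\Gamma<\infty$, we have $h\ne0$ and all $\theta_k>0$. The first-order condition and a scaling of $\mu$ give
$$\mu_k^\circ=\frac{\pi_k\lambda_k}{\theta_k}R_k^{-1}h,\qquad h^\top\bar\mu\le2\sqrt{\rho\Gamma g(\mu)}\quad\text{for all }\mu. \tag{3}$$

## 3 Exploratory LQG MFGs with Recall

### 3.1 Information and Admissible Strategies

Actions are drawn at times $n\Delta$, $n\ge0$, and held for one period. At the end of period $n$, all agents observe $\bar u_n$ and an independent fair sign $\sigma_n$. Let $\mathcal G_n$ be generated by the public record $(\bar u_t,\sigma_t)_{t<n}$.

A *strategy* of agent $i$ is a sequence of densities $\Phi^i_n$ depending measurably on this record and on the agent's own draws $(u^i_t)_{t<n}$. Given the past, agents draw independently. The state does not affect future incentives, and strategies do not use it.

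Put $\beta=e^{-\rho\Delta}$, $w_n=\beta^n(1-\beta)/\rho$ and $r^i_n=\mathrm{KL}(\Phi^i_n\|\Phi_k^*)$. The gain of agent $i$ over the MFG equilibrium is
$$V_i=\mathbb E\sum_nw_n\big(h_k^\top\bar u_n-\lambda_kr^i_n\big).$$
The agent's strategy is *admissible*, given those of the others, if $\mathbb E\sum_nw_nr_n^i<\infty$. Let $\bar u^{-i}_n=\bar u_n-u_n^i/N$.

**Definition 1.** A profile of admissible strategies is a *lenient $\epsilon$-Nash equilibrium* if, whenever one agent $i$ adopts any admissible strategy,

- (a) $\mathbb E\sum_nw_n(h_k^\top\bar u_n^{-i})^-\le\epsilon$, and
- (b) its gain increases by at most $\epsilon$.

Condition (a) says that the others may withdraw their cooperation, but do not treat a deviator worse than in the MFG equilibrium. The profile $\Phi^*$ satisfies the definition with $\epsilon=O(N^{-1/2})$.

**Assumption 3.** As $N\to\infty$, $\Delta=\Delta_N\to0$ and $\Delta\ln N\to s\in[0,\infty]$.

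**Observation 1.** Suppose every $\Phi^j_n$ is Gaussian with covariance $\lambda_kR_k^{-1}$ and a $\mathcal G_n$-measurable mean, and that costs are bounded. Given $\mathcal G_n$, the sum $N\bar u_n$ is then Gaussian with covariance of order $N$. By the chain rule, one agent's switch to $\Phi^*_k$ changes the law of the record on a bounded time interval by $O(1/(N\Delta))$ in relative entropy. This is the signal-to-noise count of the introduction.

### 3.2 $\epsilon$-Nash Property of Collusive Policies

We first bound from below the cost of controlling an unstable recursion.

**Lemma 1.** Fix $a>1$ and $\varsigma>0$. There is $c>0$ such that, for every large $M$, some convex Lipschitz function $U\ge0$ with $U(0)=0$ satisfies
$$\tilde r+\mathbb E\,U(az+d+\sigma y)-U(z)\ge\ln a-\tfrac2M+cM\,\mathbf 1_{\{y^2>M\}}. \tag{4}$$
Here $z,y\in\mathbb R$ are arbitrary, $d$ is any random variable with $\tilde r=\mathrm{KL}(\mathrm{Law}(d)\|\mathcal N(0,\varsigma^2))<\infty$, and $\sigma$ is an independent fair sign.

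*Proof.* Let $a_1=ae^{-1/M}$ and define $P$ by $1+2P\varsigma^2=a_1^2$. Then $P\ge c$ for large $M$. For $L\ge1$ put
$$U_L(x)=\max_{|p|\le L}\big(px-p^2/(4P)\big).$$
As $L\to\infty$ this increases to $Px^2$.

Let $p$ attain the maximum at $z$. Bound $U_L$ below using the slope $p/a_1$, and use $\tilde r\ge(\mathbb Ed)^2/(2\varsigma^2)$. Minimizing over $\mathbb Ed$ gives
$$\tilde r+\mathbb E\,U_L(az+d+\sigma y)\ge\frac a{a_1}pz-\frac{p^2}{4P}\ge e^{1/M}U_L(z).$$
So the left side of (4) is at least $(e^{1/M}-1)U_1(z)$. This proves (4) for $|z|\ge z_0$, with $z_0$ independent of $L$.

Now let $|z|\le z_0$. By convexity the left side of (4) is nondecreasing in $|y|$, so it suffices to treat $y\in\{0,\sqrt M\}$. By (1), with $\xi\sim\mathcal N(0,\varsigma^2)$, it is at least
$$-\ln\mathbb E\exp\Big(-\tfrac12U_L(az+\xi+y)-\tfrac12U_L(az+\xi-y)\Big)-Pz^2 .$$
As $L\to\infty$ this increases to $\ln a_1+Py^2+P(e^{2/M}-1)z^2$. The convergence is uniform on $|z|\le z_0$ by Dini's theorem. Take $U=U_L$ with $L$ large. $\square$

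**Theorem 1 (Collusion).** Let Assumptions 1–3 hold with $s<\Gamma/e$. There are lenient $\epsilon_N$-Nash equilibria, with $\epsilon_N\to0$ and Gaussian control distributions, in which every agent gains
$$V_i\ge(e^{-1/2}-e^{-1})\lambda_k\Gamma-o(1).$$
If $s=0$, one can achieve $V_i\ge\lambda_k\Gamma-o(1)$.

*Proof.* Choose $q\in(0,1)$ and $a>1$ with
$$\frac{\rho s}{2\ln(1/q)}<\ln a<q^2\rho\Gamma. \tag{5}$$
This is possible for $q=e^{-1/2}$. Set
$$\mu_k=q\mu^\circ_k,\qquad b_k=h_k^\top\bar\mu,\qquad p_k=\tfrac12\|\mu_k\|^2_{R_k}+\lambda_k\ln a .$$
The last two will be the flow benefit and the flow price of colluding. The definition of $\Gamma$ and (5) give
$$qb_k>p_k>0,\qquad b_k-p_k\ge\lambda_k(q\rho\Gamma-\ln a)\ge q(1-q)\rho\lambda_k\Gamma. \tag{6}$$
Fix a large $M$. In this proof $C$ does not depend on $M$, while $o(1)$ refers to $N\to\infty$ with $M$ fixed.

*Step 1: the strategies.* Each agent computes $d_n=h^\top(u_n-\mu_k)$ from its own action. Starting from zero, it updates a moving average and an *account*:
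$$\hat d_{n+1}=(1-M^{-4})\hat d_n+M^{-4}d_n,\qquad z_{n+1}=az_n+d_n+M\sigma_n\hat d_n. \tag{7}$$
The random sign prevents an agent from offsetting future shortfalls in advance. The recursion is linear and the same for everyone, so $Z_n=\sum_jz^j_n$ is $\mathcal G_n$-measurable. The *alarm* time is
$$\vartheta=\inf\{n:|Z_n|>2\sqrt N/\Delta\}.$$

Let $\varsigma_k^2=\lambda_kh^\top R_k^{-1}h$. A vector with law $\mathcal N(\mu_k,\lambda_kR_k^{-1})$ can be written as
$$\mu_k+d\,\lambda_kR_k^{-1}h/\varsigma_k^2+u^\perp,$$
where $d\sim\mathcal N(0,\varsigma_k^2)$ and $u^\perp$ is an independent centred Gaussian with $h^\top u^\perp=0$. Before the alarm, the agent draws its action in this way, except that
$$d_n=-(a-a^{-1})z_n+\xi_n,\qquad\xi_n\sim\mathcal N(0,\varsigma_k^2/a^2).$$
From period $\vartheta$ on, it plays $\Phi^*_k$.

For an arbitrary strategy, let $\tilde r_n$ be the relative entropy of the conditional law of $d_n$ with respect to $\mathcal N(0,\varsigma_k^2)$. By (3) and data processing,
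$$r_n\ge\tilde r_n+\frac{q\pi_k}{\theta_k}\mathbb E[d_n\mid\text{past}]+\frac{\|\mu_k\|^2_{R_k}}{2\lambda_k}. \tag{8}$$
Equality holds for the prescribed rule before the alarm.

*Step 2: the gain from complying.* Run the pre-alarm rule forever. Then
$$z_{n+1}=z_n/a+\xi_n+M\sigma_n\hat d_n,$$
and the inputs $\xi_t$ and $M\sigma_t\hat d_t$ are centred and mutually orthogonal. They produce $d$ through filters of $\ell^1$ norm at most $C$. In turn $d$ produces $\hat d$ through a filter of $\ell^2$ norm at most $M^{-2}$. Hence
$$\mathbb E\hat d_n^2\le CM^{-4}\big(1+M^2\max_{t<n}\mathbb E\hat d_t^2\big).$$
By induction $\mathbb E\hat d_n^2\le CM^{-4}$, and so $\mathbb Ez_n^2\le\varsigma_k^2/(a^2-1)+CM^{-2}$. Therefore
$$\mathbb E\tilde r_n=\ln a+\frac{a^{-2}-1}2+\frac{(a-a^{-1})^2\,\mathbb Ez_n^2}{2\varsigma_k^2}\le\ln a+CM^{-2}.$$

Sums over any set of complying agents obey the same recursion. Their summed accounts and summed centred actions thus have second moments at most $CN$. By Chebyshev's inequality and a union bound, for each fixed $T$,
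$$\mathbb P\Big(\max_{n\le T/\Delta}\Big|\sum_{j\text{ complying}}z_n^j\Big|>\sqrt N/\Delta\Big)\to0. \tag{9}$$

Agent $i$ affects the others only through $\vartheta$. So, whatever it does,
$$\mathbb E\sum_nw_n\big|h_k^\top\bar u^{-i}_n-b_k\mathbf 1_{\{n<\vartheta\}}\big|=o(1). \tag{10}$$
This gives condition (a). If all agents comply, (8)–(10) give
$$V_i\ge(b_k-p_k)/\rho-CM^{-2}-o(1).$$

*Step 3: the cost of keeping the account small.* Let agent $i$ deviate, and define its account by (7) from its actual actions. By (10) and (2), the deviation has negative gain unless $\mathbb E\sum w_nr_n\le C$, so assume this bound. Then (2), (8) and Jensen's inequality give
$$\mathbb E\sum_nw_n(\tilde r_n+d_n^2+\hat d_n^2)\le C. \tag{11}$$

Let $\tau=\inf\{n:|z_n|>\Delta^{-2/3}\}$, and take $U$ from Lemma 1 with $\varsigma=\varsigma_k$. Summation by parts bounds $\sum_{n<\tau}w_n(U(z_{n+1})-U(z_n))$ above by
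$$\mathrm{Lip}(U)\Big((1+a)w_0\Delta^{-2/3}+w_{\tau-1}\big(|d_{\tau-1}|+M|\hat d_{\tau-1}|\big)\Big).$$
This has expectation $o(1)$, by $w_n\le\Delta$, (11) and Cauchy–Schwarz. Applying (4) conditionally on the past, with $y=M\hat d_n$, we obtain
$$\mathbb E\sum_{n<\tau}w_n\tilde r_n\ge\mathbb E\sum_{n<\tau}w_n\Big(\ln a-\tfrac2M+cM\mathbf 1_{\{|\hat d_n|>M^{-1/2}\}}\Big)-o(1).$$
Together with (11) and Cauchy–Schwarz, this shows that $\mathbb E\sum_{n<\tau}w_n|\hat d_n|\le CM^{-1/2}$.

Since $d_n-\hat d_n=M^4(\hat d_{n+1}-\hat d_n)$, a second summation by parts gives $\mathbb E\sum_{n<\tau}w_n(d_n-\hat d_n)=o(1)$. Using (8) before $\tau$ and $r_n\ge0$ afterwards,
$$\lambda_k\mathbb E\sum_nw_nr_n\ge p_k\frac{1-\mathbb E\beta^\tau}{\rho}-CM^{-1/2}-o(1). \tag{12}$$

*Step 4: a large account raises the alarm.* Fix $T$. By (11), with probability $1-o(1)$ we have $|d_n|+M|\hat d_n|\le\Delta^{-3/5}$ for all $n\le T/\Delta$. On this event, as long as $\tau+t\le T/\Delta$,
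$$|z_{\tau+t}|\ge a^t\Big(\Delta^{-2/3}-\frac{\Delta^{-3/5}}{a-1}\Big)\ge a^t .$$
Let $t_N=\lfloor\log_a(3\sqrt N/\Delta)\rfloor+1$. By (9), outside an event of probability $o(1)$, we have $\vartheta\le\tau+t_N$ whenever $\tau+t_N\le T/\Delta$. By (5),
$$\beta^{t_N}\to e^{-\rho s/(2\ln a)}>q.$$
As $T$ is arbitrary, $\mathbb E\beta^\vartheta\ge q\,\mathbb E\beta^\tau-o(1)$. By (10) and (12), the deviator's gain is at most
$$\frac{b_k-p_k}\rho-\frac{qb_k-p_k}{\rho}\,\mathbb E\beta^\tau+CM^{-1/2}+o(1).$$
By (6) and Step 2, the deviation improves on compliance by at most $CM^{-1/2}+o(1)$.

Let $M=M_N\to\infty$ sufficiently slowly. The first claim follows from (6) with $q=e^{-1/2}$. If $s=0$, also let $q\uparrow1$ and $a\downarrow1$ sufficiently slowly. $\square$

## 4 Collusive versus Mean Field Equilibria

We now show that no strategies do better. Detecting a deviator requires the typical agent to give up about $\frac12\ln N$ units of entropy after the deviation starts. That expenditure must be enforced in turn by later expenditure, and for $s>\Gamma/e$ this chain cannot continue.

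Throughout this section, $s>0$, $\delta\in(0,\frac12)$ is fixed, and we consider lenient $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$. For fixed $T$ there are $O(\ln N)$ periods $n\le T/\Delta$. Error terms are uniform over these periods and over agents.

Switching to $\Phi^*_k$ at time zero shows that $V_i\ge-2\epsilon_N$. By (2), the quantity $X=\max_j\mathbb E\sum_nw_nr_n^j$ then satisfies $X\le C\sqrt{1+X}$. Hence
$$\mathbb E\sum_nw_n\big(r^j_n+|u_n^j|^2\big)\le C\quad\text{for all }j. \tag{13}$$
In particular, the contribution of one stopping period $\tau$ is small:
$$\mathbb E\big[w_\tau\big(|\bar u_\tau|+(1+r^j_\tau)^{1/2}\big)\big]=O(\sqrt\Delta). \tag{14}$$

### 4.1 Sums of Diffuse Vectors

**Lemma 2.** Fix $C_0$. Let $S$ be a sum of independent random vectors in $\mathbb R^D$, where $D\le C_0\ln N$. Suppose that at least $N/C_0$ summands have a density bounded by $B=C_0N^{(1-\delta)/2}$ times a Gaussian density with covariance between $I/C_0$ and $C_0I$. Then, for large $N$, every $|d|\le3\ln^2N$ and every measurable $\psi:\mathbb R^D\to[0,1]$,
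$$\mathbb E\psi(S+d)\ge(1-N^{-c})\,\mathbb E\psi(S)-e^{-N^c}. \tag{15}$$

*Proof.* We may condition on the other summands, centre the Gaussians, and assume $d\neq0$.

Let $X$ be one of the diffuse summands, let $\xi\ne0$, and let $t_0\in\mathbb R$. Under the dominating Gaussian, $\xi^\top X$ is within distance $b$ of $t_0+2\pi\mathbb Z$ with probability at most $Cb(1+1/|\xi|)$. For $b=c\min(|\xi|,1)/B$ the true probability is therefore at most $\frac12$. Hence
$$|\mathbb Ee^{\mathrm i\xi^\top X}|=\max_{t_0}\mathbb E\cos(\xi^\top X-t_0)\le1-c\min(|\xi|^2,1)/B^2. \tag{16}$$

Let $f$ be the density of the sum of a group of $\lceil N^{1-\delta/2}\rceil$ diffuse summands. Fix a Schwartz function $\chi$ on $\mathbb R$ whose Fourier transform equals 1 on $[-1,1]$. With $\Omega=N^{-\delta/8}$, put
$$f_0(x)=\int f(x-td/|d|)\,\Omega\chi(\Omega t)\,dt .$$
The Fourier transform of $f-f_0$ vanishes for $|\xi|\le\Omega$. Apply Plancherel's identity to one summand, whose density is at most $N^C$, and (16) to the others. This gives
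$$\|f-f_0\|_2\le N^Ce^{-cN^{\delta/4}}.$$
The ball of radius $N^3$ has volume at most $e^{C\ln^2N}$. Outside it, $f$ and $|f_0|$ have mass $o(1)$, because $\mathbb E|X|\le CB\sqrt D$. So $\|f-f_0\|_1\to0$. Also
$$\|f_0(\cdot+d)-f_0\|_1\le|d|\,\Omega\|\chi'\|_1\to0.$$

Consequently $f_1=\min(f,f(\cdot+d))$ has mass at least $\frac12$, and $f\ge\frac12(f_1+f_1(\cdot-d))$. Thus the law of the group sum has a mixture component, of weight at least $\frac12$, in which it equals a random vector plus $d$ times an independent fair bit.

There are at least $cN^{\delta/2}$ disjoint groups. Condition on which of them use this component. Except with probability $e^{-N^c}$, we then have $S=S_0+Jd$, where $J$ is an independent $\mathrm{Binomial}(\nu,\frac12)$ variable and $\nu\ge cN^{\delta/2}$. Within $\nu^{3/4}$ of $\nu/2$, consecutive binomial probabilities have ratio $1+O(\nu^{-1/4})$. The remaining mass is at most $2e^{-2\sqrt\nu}$. This proves (15). $\square$

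### 4.2 Frozen Laws and an Entropy Clock

Give agent $j\in\mathcal I_k$ the weight $\omega_j=\theta_k/N_k$. Fix $n\le T/\Delta$, and write $u^j=(u^j_t)_{t\le n}$ and $Y=\sum_ju^j$. In statements about densities we condition on the signs and suppress them from the notation.

For a deterministic path $y$, define the *frozen* density
$$f_j^y(v)=\prod_{t\le n}\Phi^j_t\big(v_t\mid v_{<t},\,y_{<t}/N\big).$$
It is the law of agent $j$'s actions if the agent is shown the record $y/N$ whatever it plays. Let $\mathbb E^y$ refer to the product of these laws. For any agent $j_0$, the true joint density of $Y$ and $(u^j)_{j\ne j_0}$ is
$$f^y_{j_0}\Big(y-\sum_{j\ne j_0}v^j\Big)\prod_{j\ne j_0}f_j^y(v^j). \tag{17}$$
By (13), $\mathbb E|u^j|^2$ and $\mathbb E(\ln f_j^Y(u^j))^+$ are $O(\ln N)$. Hence the event
$$\mathcal E_j=\big\{|Y|\le N^2,\ |u^j|\le\ln^2N,\ f_j^Y(u^j)\le e^{\ln^4N}\big\}$$
has probability $1-O(\ln^{-3}N)$.

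**Lemma 3.** Uniformly over measurable functions $\psi_j(v,y)\in[0,\ln^2N]$, which may depend on the signs,
$$\mathbb E\Big|\sum_j\omega_j\Big(\psi_j(u^j,Y)-\int\psi_j(v,Y)f_j^Y(v)\,dv\Big)\Big|\to0 .$$

*Proof.* The term $j=1$ is negligible. For each $y$, Hoeffding's inequality shows that the remaining sum exceeds $N^{-1/4}$ in absolute value with frozen probability at most $e^{-N^c}$. By (17), the true probability that this happens on $\mathcal E_1$ is at most $e^{\ln^4N+C\ln^2N-N^c}$. The complement of $\mathcal E_1$ contributes $O(1/\ln N)$. $\square$

We next separate the cost of shifting the mean from the rest of the cost. Let $\mu_{k,n}$ be a Borel version of $\mathbb E[N_k^{-1}\sum_{j\in\mathcal I_k}u^j_n\mid\mathcal G_n]$, and put
$$g_n=g(\mu_{\cdot,n}),\qquad\gamma_{k,n}=\mathcal N(\mu_{k,n},\lambda_kR_k^{-1}),\qquad\kappa^j_n=\mathrm{KL}(\Phi^j_n\|\gamma_{k,n}).$$
Expanding $\ln(\gamma_{k,n}/\Phi^*_k)$ gives
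$$\mathbb E\Big[\sum_j\omega_jr_n^j\,\Big|\,\mathcal G_n\Big]=\mathbb E\Big[\sum_j\omega_j\kappa_n^j\,\Big|\,\mathcal G_n\Big]+g_n. \tag{18}$$

Agents might spend much of their entropy in a single period, so we also split each draw into binary digits. For $l\ge0$, let $\Phi^{[l]}$ be the average of $\Phi$ over dyadic cubes of side $2^{-l}$. For $\gamma$ as in (2) with $\mathrm{KL}(\Phi\|\gamma)<\infty$,
$$\mathrm{KL}(\Phi\|\gamma)=\mathrm{KL}(\Phi\|\Phi^{[l]})+\mathrm{KL}(\Phi^{[l]}\|\gamma)+O\big(\sqrt{1+\mathrm{KL}(\Phi\|\gamma)}\big). \tag{19}$$
Indeed, the error equals $\int(\Phi^{[l]}-\Phi)\ln\gamma$, which (2) controls.

Put $\kappa^j_{n,l}=\mathrm{KL}(\Phi_n^j\|\Phi_n^{j,[l]})$. When $\kappa_n^j<\infty$, this tends to zero as $l\to\infty$, by the convergence of relative entropy along refining partitions. Define, at $y=Y$,
$$c_n=\sum_j\omega_j\mathbb E^y\big[\kappa^j_n\wedge\ln^2N\big],\qquad c_{n,l}=\sum_j\omega_j\mathbb E^y\big[(\kappa_n^j\wedge\kappa^j_{n,l})\mathbf 1_{\{\kappa_n^j\le\ln^2N\}}\big].$$
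Set $c_{n,-1}=c_n$, and call $\Lambda_n=\sum_{t\le n}c_t$ the *entropy clock*. These quantities are defined for all $n$ and are $\mathcal G_n$-measurable. Moreover $c_{n,l}\le c_n$, and $c_{n,l}\to0$ as $l\to\infty$.

### 4.3 Undetectable Deviations

Let $\tau$ be a $(\mathcal G_n)$-stopping time and let $l\ge0$ be a $\mathcal G_\tau$-measurable integer. In the *deviation $(\tau,l)$*, agent $i$ does the following:

- It complies before $\tau$.
- In period $\tau$ it plays $\Phi_k^*$ if $l=0$, and $\Phi^{i,[l-1]}_\tau$ if $l\ge1$.
- It plays $\Phi^*_k$ afterwards.

This is admissible by (19). Write $\mathbb E'$ for the resulting expectation. For a fixed $\alpha_0$, let
$$\mathcal H_n=\Big\{\tau\le n,\ \ \Lambda_n\le\alpha_0\ln N,\ \ c_{\tau,l}+\sum_{\tau<t\le n}c_t\le\ell_N\Big\},\qquad\ell_N=(\tfrac12-\delta)\ln N .$$

**Lemma 4.** Let $n\le T/\Delta$, and let $\psi\in[0,1]$ be a function of the record through period $n$ that vanishes outside $\mathcal H_n$. Then $\mathbb E'\psi\ge\mathbb E\psi-o(1)$, uniformly in $\psi$ and $(\tau,l)$.

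*Proof.* Fix $y\in\mathcal H_n$. This fixes $\tau$, $l$ and the $\gamma_{k,t}$.

*Step 1: many agents are diffuse.* Under the frozen law, consider
$$I_j=\ln\frac{\Phi^j_\tau}{\Phi_\tau^{j,[l]}}(u^j_\tau)+\sum_{\tau<t\le n}\ln\frac{\Phi_t^j}{\gamma_{k,t}}(u_t^j).$$
Let $\mathcal C_j$ be generated by $u^j_{<\tau}$ and the level-$l$ cube containing $u^j_\tau$. Then $e^{I_j}$ is the conditional density of $(u_\tau^j,\dots,u^j_n)$ given $\mathcal C_j$. The reference measure is the uniform law on that cube times $\prod_{\tau<t\le n}\gamma_{k,t}$.

Let $I'_j$ omit from $I_j$ the periods in which $\kappa_t^j>\ln^2N$. These periods are predictable, so $\mathbb E^ye^{-I'_j}\le1$ and hence $\mathbb E^y(I'_j)^-\le1$. Also
$$\sum_j\omega_j\mathbb P^y(I_j\ne I_j')\le\Lambda_n/\ln^2N=o(1).$$
By (19), $\kappa_{\tau,l}^j\le\kappa_\tau^j\wedge\kappa^j_{\tau,l}+C(1+\kappa_\tau^j)^{1/2}$. Therefore
$$\sum_j\omega_j\mathbb E^yI'_j\le\ell_N+C\sqrt{1+c_\tau}=\ell_N+o(\ln N).$$
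By Markov's inequality, the events $\mathcal D_j=\{I_j\le\frac{1-\delta}2\ln N\}$ satisfy $\sum_j\omega_j\mathbb P^y(\mathcal D_j)\ge\delta-o(1)$.

Call $j$ *diffuse* if $\mathcal D_j$ occurs and $\mathbb P^y(\mathcal D_j\mid\mathcal C_j)\ge\delta/4$. These events are independent, and their weighted average probability is at least $\delta/2$. So at least $cN$ agents are diffuse, except with probability $e^{-cN}$.

Condition on all the $\mathcal C_j$ and on which agents are diffuse, and multiply the period-$\tau$ coordinate by $2^l$. The uniform density on a unit cube is at most a constant times a Gaussian density, so Lemma 2 applies to the coordinates $\tau,\dots,n$. Fix $j_0\ne i$ and remove the conditioning. We conclude that (15) holds for $S=\sum_{j\ne i,j_0}u^j$ under $\mathbb P^y$, for every shift $d$ with
$$d_{<\tau}=0,\qquad|(2^ld_\tau,d_{\tau+1},\dots,d_n)|\le3\ln^2N. \tag{20}$$

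*Step 2: comparison of densities.* Couple agent $i$'s frozen complying path $v$ with its frozen deviating path $v'$ as follows. They agree before $\tau$. If $l\ge1$, then $v'_\tau$ is uniform on the level-$(l-1)$ cube containing $v_\tau$. All remaining entries of $v'$ are fresh Gaussian draws. Given $v$ with $|v|\le\ln^2N$, the shift $d=v'-v$ satisfies (20) with probability $1-o(1)$.

Let $\tilde f=f^y_{j_0}\wedge e^{\ln^4N}$. By (17) and Step 1, the density of $Y$ at $y$ under the deviation is at least
$$\mathbb E^y\tilde f(y-v'-S)\ge(1-o(1))\,\mathbb E^y\big[\tilde f(y-v-S)\mathbf 1_{\{|v|\le\ln^2N\}}\big]-e^{\ln^4N-N^c}.$$
The expectation on the right is at least the equilibrium density of $Y$ at $y$, restricted to the event $\mathcal E_i\cap\mathcal E_{j_0}$. Multiply by $\psi$, integrate over $|y|\le N^2$, and average over the signs. $\square$

**Lemma 5 (Incentive Inequality).** Let $\tau'\ge\tau$ be a $(\mathcal G_n)$-stopping time such that $\mathcal H_n$ holds whenever $\tau\le n<\tau'$. Let $\mathcal S_i$ be the reduction in $\mathbb E\sum_nw_nr^i_n$ achieved by the deviation $(\tau,l)$. Then
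$$\lambda_k\mathcal S_i\le\mathbb E\sum_{n>\tau'}w_nh_k^\top\bar u_n+o(1).$$

*Proof.* Condition (b) gives
$$\lambda_k\mathcal S_i\le\mathbb E\sum_{n\ge\tau}w_nh_k^\top\bar u_n-\mathbb E'\sum_{n\ge\tau}w_nh_k^\top\bar u_n+\epsilon_N .$$
The agent's own contribution to the second expectation is $O(1/N)$. By condition (a), that expectation is therefore at least
$$\mathbb E'\sum_{\tau\le n<\tau',\ n\le T/\Delta}w_n\big((h_k^\top\bar u_n)^+\wedge T\big)-o(1).$$
Lemma 4 lets us replace $\mathbb E'$ by $\mathbb E$ in this lower bound. By (13), the result is at least
$$\mathbb E\sum_{\tau\le n<\tau'}w_nh_k^\top\bar u_n-C(T^{-1}+e^{-\rho T/2})-o(1),$$
with $C$ independent of $T$. Since $T$ is arbitrary and the period $\tau'$ is negligible by (14), the claim follows. $\square$

### 4.4 The Threshold

**Theorem 2 (No Collusion).** Let Assumptions 1–3 hold with $s>\Gamma/e$. Every sequence of lenient $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$ satisfies
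$$\max_i\,\mathbb E\sum_nw_n\,\mathrm{KL}(\Phi_n^i\|\Phi^*_k)\to0,\qquad\max_i|V_i|\to0 .$$

*Proof.* Choose $\delta$ and a finite $s'$ with $\Gamma/e<s'<(1-2\delta)s$. Then $w_0\ell_N\ge s'/2$ for large $N$. For $\alpha\ge0$ define
$$\tau(\alpha)=\inf\{n:\Lambda_n>\alpha\ell_N\},\qquad\varphi_N(\alpha)=\mathbb E\beta^{\tau(\alpha)},\qquad G_N(\alpha)=\mathbb E\sum_{n>\tau(\alpha)}w_ng_n .$$
The functions $\varphi_N$ and $G_N$ are nonincreasing, and they are uniformly bounded by (13) and (18). By Helly's theorem, every subsequence has a further subsequence along which they converge pointwise. Call the limits $\varphi$ and $G$, and put $F(\alpha)=\int_\alpha^\infty\varphi$.

*Step 1: a delay inequality.* Fix $\alpha$, and set $\tau=\tau(\alpha)$ and $\tau'=\tau(\alpha+1)$. Let $l\ge0$ be the first level with $c_{\tau,l}<\Lambda_\tau-\alpha\ell_N$. Then Lemma 5 applies, and $c_{\tau,l-1}\ge\Lambda_\tau-\alpha\ell_N$.

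The deviation saves $r^i_n$ in every period $n>\tau$. In period $\tau$ it saves $r^i_\tau$ if $l=0$. If $l\ge1$, it saves at least $\kappa^i_{\tau,l-1}-C(1+r^i_\tau)^{1/2}$, by (19). Using (14), (18) and Lemma 3, we obtain for every $T$
$$\sum_i\omega_i\mathcal S_i\ge G_N(\alpha)+\mathbb E\Big[w_\tau(\Lambda_\tau-\alpha\ell_N)\mathbf 1_{\{\tau\le T/\Delta\}}+\sum_{\tau<n\le T/\Delta}w_nc_n\Big]-o(1).$$
The bracket equals
$$w_0\ell_N\int_\alpha^\infty\beta^{\tau(x)}\mathbf 1_{\{\tau(x)\le T/\Delta\}}\,dx.$$
For every $X>\alpha$, its expectation is therefore at least $\frac{s'}2\int_\alpha^X(\varphi_N-e^{-\rho T})$.

In the other direction, Lemma 5, (3) and Cauchy–Schwarz give
$$\sum_i\omega_i\mathcal S_i\le\mathbb E\sum_{n>\tau'}w_nh^\top\bar u_n+o(1)\le2\sqrt{\Gamma G_N(\alpha+1)\varphi_N(\alpha+1)}+o(1).$$
Let $N$, then $T$, then $X$ tend to infinity. We find that $F$ is finite and
$$G(\alpha)+\tfrac{s'}2F(\alpha)\le2\sqrt{\Gamma\,G(\alpha+1)\,\varphi(\alpha+1)},\qquad\alpha\ge0. \tag{21}$$

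*Step 2: only the trivial solution exists.* Suppose $F(0)>0$. Since $G(\alpha+1)$ is at most the left side of (21),
$$G(\alpha)+\tfrac{s'}2F(\alpha)\le4\Gamma\varphi(\alpha+1)\le8\Gamma F(\alpha+\tfrac12).$$
So $F$ is positive everywhere, and then so are $G$ and $\varphi$ by (21). Applying the last bound twice shows that $G(\alpha)$ and $F(\alpha)$ are at most $CF(\alpha+1)$.

The arithmetic–geometric mean inequality in (21) gives
$$s'G(\alpha)F(\alpha)\le2\Gamma G(\alpha+1)\varphi(\alpha+1).$$
Put $L=\ln(GF)$ and $v=\varphi/F$, so that $v=-(\ln F)'$ almost everywhere. Using $\ln(2v)\le2v-1$,
$$L(\alpha)-L(\alpha+1)\le2v(\alpha+1)-\ln(es'/\Gamma).$$
Integrating over $[0,X]$ gives
$$X\ln(es'/\Gamma)\le C+\int_X^{X+1}L-2\ln F(X+1).$$
The right side is bounded above, because $L$ is nonincreasing and $L(X)\le2\ln F(X+1)+C$. As $es'>\Gamma$, this is impossible for large $X$. Hence $F(0)=0$, and so $\varphi(1)=0$. The subsequence was arbitrary, so $\varphi_N(1)\to0$.

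*Step 3: conclusion.* Apply Lemma 5 with $\tau=0$, $l=0$ and $\tau'=\tau(1)$. By (13) and Cauchy–Schwarz,
$$\lambda_k\mathbb E\sum_nw_nr_n^i\le C\sqrt{\varphi_N(1)}+o(1)\to0,$$
uniformly in $i$. The first inequality in (2) then gives $\max_i|V_i|\to0$. $\square$

**Remark 1.** Bounded harsher threats do not change the scale. Suppose (a) is required only with $h_k^\top\bar u_n^{-i}+\rho\lambda_k\Gamma'$ in place of $h_k^\top\bar u_n^{-i}$, for some $\Gamma'\ge0$. The right side of (21) then gains the term $\Gamma'\varphi(\alpha+1)$, which implies $s'F(\alpha)\le2(\Gamma+\Gamma')\varphi(\alpha+1)$. Repeating Step 2 with $L=\ln F$ and $\ln v\le v-1$ proves Theorem 2 for $s>2(\Gamma+\Gamma')/e$.

## 5 Potential Applications

One motivation in [4] is algorithmic trading, where it is natural for agents to see aggregate order flow but not individual orders. Our results have two consequences for such settings.

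First, adding participants is a weak remedy for collusion. For identical agents with scalar actions, let $\mathrm{COE}=\lambda/(2\rho)$ be the cost of exploration computed in [4], and let $V^\circ=\lambda\Gamma$ be the cooperative gain. The critical sampling interval is
$$\Delta_c\sim\frac{V^\circ}{2e\rho\,\mathrm{COE}\,\ln N}.$$
Doubling either the exploration weight or the sampling interval has the same effect as squaring the population.

Second, collusive exploration can look like ordinary exploration. Ignore the last term in (7), whose variance is $O(M^{-2})$. The filter from $\xi$ to $d$ then has transfer function $(1-ax)/(1-x/a)$, whose modulus on the unit circle is constantly $a$. On a late window of fixed length, a colluder's actions are therefore asymptotically independent Gaussians with the MFG covariance $\lambda_kR_k^{-1}$. Only their mean has moved.

## 6 Concluding Remarks

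Theorems 1 and 2 determine when exploration singles out the Gaussian equilibrium among lenient approximate equilibria. The transition is discontinuous. For every $s<\Gamma/e$ each agent can secure more than 23% of the cooperative gain $\lambda_k\Gamma$, while for every $s>\Gamma/e$ the gain vanishes.

Three questions remain open. We do not decide the case $s=\Gamma/e$. The collusive profiles are $\epsilon$-Nash, as in [4], and we do not claim that exact equilibria reach the same threshold. Finally, our proofs use linear state costs. With quadratic state costs, private states enter the best responses, and the threshold may depend on what is observed about them.
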